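# The Operation Cost of Making Any Hierarchical Clustering Fair Is Θ(log n / log log n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knittel, Springer, Dickerson and Hajiaghayi make a given hierarchical clustering fair by applying tree operators. They measure each operator by its *operation cost*, the largest factor by which it enlarges the smallest cluster containing a pair of points. We ask how small this factor can be for the whole transformation, whatever operators are used. For fixed colors, proportions and fairness tolerance, the answer is $\Theta(\log n/\log\log n)$. We determine the leading constant exactly for two colors, and within a factor of two for more. For two equal groups and additive tolerance $\epsilon$, the optimal operation cost is $(1+o(1))\ln n/(\ln(1+2\epsilon)\ln\ln n)$. The upper bound comes from a deterministic, near-linear-time reduction that never reads the similarities. It improves the previous $O(\log^2 n)$ factor and extends to relatively balanced hierarchies. For random colors it gives operation cost $O(\log\log n/\log\log\log n)$.

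## 1 Introduction

A hierarchical clustering organizes data into nested clusters. When the points belong to protected groups, represented by colors, it is natural to require every cluster to reflect the overall color proportions. Chierichetti et al. (2017) introduced this requirement for flat clustering. Ahmadian et al. (2020) brought it to hierarchies, with an $O(n^{5/6}\log^{5/4}n)$-approximation for the cost of Dasgupta (2016) on two equally represented, exactly balanced colors.

Knittel et al. (2023a) proposed to *repair* a hierarchy that is already in use. Their reduction achieves approximate fairness and loses a factor $O(n^\delta\log^2 n)$ in cost, for any fixed $\delta>0$. Knittel et al. (2023b) reduced the factor to $O(\log^2n)$, with bounds on the color proportions that weaken at each of $O(\log n)$ levels.

Both reductions guarantee more than a low total cost. They bound the operation cost, so *no single pair* of points has its smallest common cluster enlarged by more than the stated factor. The repaired hierarchy is therefore good for every similarity measure for which the original was good, even one that was never written down.

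This raises a question that, as far as we know, has not been asked: **what is the least operation cost at which every hierarchy can be made fair?** Neither paper gives a lower bound, so even a constant was not ruled out. Maity and Das (2026) also study pairwise distortion of hierarchies, but they compare a dendrogram with a metric and have no color constraints.

### 1.1 Our Contributions

Fix $\lambda\ge2$ colors with positive rational proportions $c=(c_1,\dots,c_\lambda)$, and a tolerance $0<\epsilon<\min_\ell c_\ell$. Let $\Delta^*(n)$ be the least operation cost at which every hierarchy on at most $n$ points with these proportions can be made $\epsilon$-fair. Put

$$b=1-\min_\ell c_\ell,\qquad \kappa=\ln(1+\epsilon/b).$$

**Theorem 1.1.** *For two colors,*
$$\Delta^*(n)=(1+o(1))\,\frac{\ln n}{\kappa\ln\ln n}.$$
*For $\lambda\ge3$ colors, $\Delta^*(n)$ is between $1-o(1)$ and $2+o(1)$ times $\ln n/(\kappa\ln\ln n)$.*

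| | Setting | Operation cost |
|---|---|---|
| Knittel et al. (2023a) | Approximate fairness | $O(n^\delta\log^2n)$ |
| Knittel et al. (2023b) | Approximate fairness | $O(\log^2n)$ |
| This work | $\epsilon$-fairness | $\Theta(\log n/\log\log n)$ |
| This work | $\epsilon$-fairness and $\xi$-relative balance | $O(\log n/(\xi\log\log n))$ |
| This work | Random colors, seen by the algorithm | $O(\log\log n/\log\log\log n)$ |

*Table 1. Previous and new bounds. The colors, their proportions and $\epsilon$ are fixed.*

Our first result is the lower bound (Theorem 4.1). It shows that with operation cost below $m$, the color proportions can be forced to move by order $1/m$ each time clusters shrink by a factor $m$.

Our main result is the matching reduction (Theorem 4.2). With operation cost $D$, one can always halve a cluster while moving its proportions by $O(1/D)$. This alone gives $D=O(\log n)$. To do better, we show that when a cluster has no nearly perfect split, almost all of it consists of small, nearly neutral groups of subtrees. These let us shrink the cluster by a power of $D$ for the error of a single split. A smooth potential reduces many colors to one direction at a time. Theorems 4.7 and 4.8 then add balance and treat random colors.

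Several tools are borrowed. The Steinitz lemma is combined with the pigeonhole principle on partial sums by Buchin et al. (2012) and by Eisenbrand and Weismantel (2018). Loop erasure is from Lawler (1980), and smooth maxima are standard in vector balancing. Forcing a density to drift at many scales is in the spirit of Burago and Kleiner (1998) and McMullen (1998).

## 2 Preliminaries

A *hierarchy* on a set $V$ is a rooted tree with leaves $V$ in which every internal node has at least two children. We identify a node with its *cluster*, the set of leaves below it.

### 2.1 Optimization Problem

For distinct $x,y\in V$, let $n_T(x,y)$ be the size of the smallest cluster of $T$ containing both.

**Definition 2.1** (Dasgupta, 2016). For a similarity $w\ge0$ on pairs, $\mathrm{cost}_w(T)=\sum_{\{x,y\}}w(x,y)\,n_T(x,y)$.

### 2.2 Fairness and Stochastic Fairness

For nonempty $A\subseteq V$, let $\rho(A)\in\mathbb R^\lambda$ be its vector of color proportions. Throughout, $\|\cdot\|$ is the maximum norm.

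**Definition 2.2.** A hierarchy is *$\epsilon$-fair* if every non-singleton cluster $C$ has $\|\rho(C)-c\|\le\epsilon$, and every node with a leaf child has only leaf children.

This is the definition of Knittel et al. (2023a) with lower bounds $\alpha_\ell=c_\ell-\epsilon$ and upper bounds $\beta_\ell=c_\ell+\epsilon$. We call a node whose children are leaves a *bottom cluster*. The constraint on proportions is preserved by disjoint unions, so it suffices to check it on bottom clusters.

In the *stochastic* setting, each point $x$ independently receives color $\ell$ with probability $p_\ell(x)$. The output must be fair with high probability.

## 3 Tree Properties and Operators

We apply the notion of operation cost of Knittel et al. (2023a) to an entire transformation.

**Definition 3.1.** The *operation cost* of replacing $T$ by $T'$ is
$$\Delta(T,T')=\max_{x\ne y}\frac{n_{T'}(x,y)}{n_T(x,y)}.$$

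This quantity governs deterministic reductions that do not read $w$, even when their input is nearly optimal.

**Lemma 3.2.** *The number $\Delta=\Delta(T,T')$ is the least one with $\mathrm{cost}_w(T')\le\Delta\,\mathrm{cost}_w(T)$ for all $w$. Moreover, there is a $0/1$ similarity for which $T$ costs at most twice the unconstrained optimum and $T'$ costs at least $\Delta/2$ times that optimum.*

### 3.1 Tree Operators

We build $T'$ from the root down, with a target operation cost $D\ge6$.

**Definition 3.3.** A split of a set $S$ into parts is *admissible* if $n_T(x,y)\ge|S|/D$ whenever $x$ and $y$ lie in different parts.

If all splits of $T'$ are admissible, then $\Delta(T,T')\le D$. Splitting a set of at most $2D$ points into singletons is always admissible.

**Definition 3.4.** For $s\ge1$, the *$s$-atoms* of $S$ are its nonempty intersections with the maximal clusters of $T$ of size at most $s$.

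The $s$-atoms partition $S$, and points in different $s$-atoms have $n_T>s$. Our first operator ignores colors.

**Lemma 3.5 (Bisect).** *If $0<\xi\le1/6$ and $2\xi|S|\ge1$, then $S$ splits into two unions of $2\xi|S|$-atoms, each of size between $(1/2-\xi)|S|$ and $(1/2+\xi)|S|$.*

The other operators use the following form of the Steinitz lemma.

**Lemma 3.6** (Grinberg and Sevastyanov, 1980). *Vectors in $\mathbb R^d$ of norm at most $r$ that sum to zero can be ordered, in polynomial time, so that every prefix sum has norm at most $dr$.*

Fix a set $S$ with $|S|>2D$. For $A\subseteq S$, define its *mass* and *discrepancy* by
$$\mu(A)=D\,|A|/|S|,\qquad v(A)=\mu(A)\,(\rho(A)-\rho(S)),$$
with $v(\emptyset)=0$. Both are additive, $\mu(S)=D$, $v(S)=0$, and $\|v(A)\|\le\mu(A)$.

Greedily pack the $(|S|/D)$-atoms of $S$ into at most $2D+1$ *blocks* of mass at most $1$. Every split of $S$ into unions of blocks is admissible. Using Lemma 3.6, order the blocks $B_1,\dots,B_N$ so that
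$$\|v(B_1\cup\dots\cup B_i)\|\le\lambda\quad\text{for all }i.\tag{1}$$

**Lemma 3.7 (Halve).** *A set $S$ with $|S|>2D$ has an admissible split into two parts $A$, each with $|S|/3\le|A|\le2|S|/3$ and $\|\rho(A)-\rho(S)\|\le3\lambda/D$.*

## 4 Fair and Balanced Reductions

### 4.1 A Lower Bound for Every Reduction

**Theorem 4.1.** *There are binary hierarchies $T$ on at most $n$ points, with color proportions $c$, such that every $\epsilon$-fair $T'$ has*
$$\Delta(T,T')\ge(1-o(1))\frac{\ln n}{\kappa\ln\ln n}.$$

The instance is an $m$-ary tree in which one child of every node is marked. The rarest color is underrepresented at leaves with no marked ancestor. With operation cost below $m$, there are too few marked subtrees at each scale to give one to every cluster.

### 4.2 Deterministically Fair Hierarchical Clustering

Let $\theta=1$ if $\lambda=2$, and $\theta=1/2$ otherwise. We allow the input proportions to differ from $c$.

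**Theorem 4.2.** *Fix $0\le\epsilon_0<\epsilon$ and $\zeta>0$, and put $\kappa_0=\ln\frac{b+\epsilon}{b+\epsilon_0}$. For all large $n$ there is an integer*
$$D\le\Big(\frac1\theta+\zeta\Big)\frac{\ln n}{\kappa_0\ln\ln n}$$
*with the following property. Given any hierarchy $T$ on at most $n$ points with $\|\rho(V)-c\|\le\epsilon_0$, Algorithm 1 outputs an $\epsilon$-fair $T'$ with $\Delta(T,T')\le D$ and bottom clusters of size at most $2D$. It runs in $n\,\mathrm{polylog}(n)$ time.*

Theorem 1.1 follows from Theorems 4.1 and 4.2 with $\epsilon_0=0$. The order $\Theta(\log n/\log\log n)$ also holds for any fixed bounds $0<\alpha_\ell<c_\ell<\beta_\ell$. For the upper bound, take $\epsilon$ small. For the lower bound, take $\epsilon=c_\ell-\alpha_\ell$ for a rarest color $\ell$, since the proof of Theorem 4.1 finds a cluster with too little of that color.

> **Algorithm 1: MakeFair($S$)**, called first on $V$.
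>
> 1. If $|S|\le2D$, make $S$ a bottom cluster.
> 2. If $2D<|S|<D^2$, apply Halve and recurse on both parts.
> 3. If $|S|\ge D^2$, apply Refine (Algorithm 2) and recurse on its pieces.

Fix a small $\eta\in(0,1/20)$ and an integer $p\ge2$ with $\ln(2\lambda)/p\le\eta\kappa_0$. In the analysis of this algorithm, $D$ is large and asymptotic notation refers to $D\to\infty$. It is uniform over inputs and may depend on $\lambda,c,\epsilon,\epsilon_0,\eta$.

We measure unfairness by the following potential on the probability simplex:
$$H(\rho)=\frac1p\ln\sum_{\ell=1}^\lambda\Big[(b+\rho_\ell-c_\ell)^p+(b-\rho_\ell+c_\ell)^p\Big].$$

**Lemma 4.3.** *We have $0\le H(\rho)-\ln(b+\|\rho-c\|)\le\eta\kappa_0$. There is a constant $M$ such that every $\rho$ has a vector $f\in[-1,1]^\lambda$ with $\langle f,\rho\rangle=0$ and, for all $\rho'$ in the simplex,*
$$H(\rho')\le H(\rho)+\max\{0,\langle f,\rho'\rangle\}+M\|\rho'-\rho\|^2 .$$
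*If $\lambda=2$, we may also require $\|\rho'-\rho\|\le|\langle f,\rho'\rangle|$.*

At a cluster $S$, take $f$ for $\rho=\rho(S)$ and define the *charge* of $A\subseteq S$ as $\phi(A)=\langle f,v(A)\rangle$. For nonempty $A$ this equals $\mu(A)\langle f,\rho(A)\rangle$. Charge is additive, and
$$\phi(S)=0,\qquad|\phi(A)|\le\mu(A),\qquad\|v(A)\|\le|\phi(A)|\ \text{ if }\lambda=2.\tag{2}$$

Refine uses the parameters
$$\delta=D^{\eta-\theta},\qquad L=D^{1-\theta+2\eta},\qquad K=D^\eta L,\qquad\tau=\frac1{(1-4\eta)(\theta-3\eta)D\ln D}.$$
Note that $1\ll L\ll K\ll D$. Call a union $I$ of consecutive blocks a *free cut* if $|\phi(I)|\le\delta$ and $L\le\mu(I)\le D-L$. A cluster with no free cut has a rigid structure.

**Lemma 4.4.** *Suppose $S$ has no free cut. Then its blocks can be grouped into a residue $R$ and an ordered list of grains, with the following properties. Write $G=S\setminus R$ and $X=\phi(R)$, and call a union of consecutive grains a run.*

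1. *We have $\mu(R)=O(1/\delta)=o(D)$ and $|X|=O(1)$. Every grain has mass less than $L$.*
2. *Every run $J$ has $\phi(J)=-X\mu(J)/\mu(G)+O(L/D)$.*
3. *Every run $J$ of mass $\Omega(K)$ has $\|v(J)\|=O(D^{-1/2-\eta}\mu(J))$.*

Thus the grains act as a nearly homogeneous filler. If the charge of the residue can be divided, we divide the filler in the same ratio. If it cannot, a single block carries it, and we then produce very small clusters in one step.

> **Algorithm 2: Refine($S$).** To *split off* $A$ is to give $S$ the children $A$ and $S\setminus A$.
>
> 1. If there is a free cut, split it off and stop. Otherwise apply Lemma 4.4.
> 2. If $|X|\le2K/D$, let $R_1=\emptyset$ and $t=1/2$. Otherwise look for an initial segment $R_1$ of the residue blocks with $t=\phi(R_1)/X\in[\eta,1-\eta]$. If $R_1$ is now defined, let $J$ be the shortest initial run of mass at least $t\mu(G)$, split off $R_1\cup J$, and stop.
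> 3. If $X<0$, split off the shortest initial run of mass at least $K$, and stop.
> 4. Otherwise take a residue block $B$ with $\phi(B)>(1-2\eta)X$.
>    - Build a binary tree on $B$. Split each node $Q$ with $\phi(Q)>K/D$ into two unions of its $s_Q$-atoms, where $s_Q=(1-2\eta)\phi(Q)|S|/D$, so that each has charge at least $\eta\phi(Q)$. Let $Q_1,\dots,Q_r$ be the unsplit nodes.
>    - Going through the grains in order, take successive runs $J_1,\dots,J_r$, where $J_i$ is as long as possible subject to $\mu(J_i)\le\sigma_i:=(1-3\eta)D\phi(Q_i)$.
>    - Replace each node $Q$ by $\widehat Q=Q\cup\bigcup_{Q_i\subseteq Q}J_i$. Split off $\widehat B$ and place this tree below it.

The *pieces* are the leaves of the partial hierarchy just built. In Step 4 they are $\widehat Q_1,\dots,\widehat Q_r$ and $S\setminus\widehat B$.

**Lemma 4.5.** *Refine is well defined, its splits are admissible, and every piece has mass between $1$ and $D-1$.*

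**Lemma 4.6.** *Every piece $A$ satisfies $H(\rho(A))\le H(\rho(S))+\tau\ln(|S|/|A|)$.*

The operation cost in Theorem 4.2 follows from Lemmas 3.7 and 4.5. Fairness follows by summing Lemma 4.6 along a path from the root. The factor $\ln D$ in $\tau$ is the source of the $\log\log n$.

Starting from the $O(\sqrt{\log n})$-approximation of Charikar and Chatziafratis (2017), we also obtain an $\epsilon$-fair hierarchy whose cost is $O(\log^{3/2}n/\log\log n)$ times the unconstrained optimum.

### 4.3 Relatively Balanced Fair Trees

**Theorem 4.7.** *In the setting of Theorem 4.2, for every $0<\xi\le1/6$ there is an $\epsilon$-fair $T''$ with $\Delta(T,T'')\le D/(2\xi)$ that is balanced as follows. Every cluster $C$ with $|C|\ge D/\xi$ has two children, of sizes between $(1/2-\xi)|C|$ and $(1/2+\xi)|C|$. All smaller non-singleton clusters are bottom clusters.*

For fixed $\xi$, fairness with balance therefore has the same optimal order as fairness alone.

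### 4.4 Stochastically Fair Hierarchical Clustering

**Theorem 4.8.** *Suppose that $|p_\ell(x)-c_\ell|\le\epsilon_0$ for all $x$ and $\ell$, with $\epsilon_0<\epsilon$ fixed. Every hierarchy on $n$ points, chosen before the colors are drawn, can be made $\epsilon$-fair with probability at least $1-1/n$ at operation cost $O(\log\log n/\log\log\log n)$.*

Knittel et al. (2023a) obtain a polylogarithmic factor in this model without looking at the realized colors. Our exponentially smaller factor uses them.

## A Limitations

For three or more colors, a factor of two remains in the leading constant. It arises because we must also control the discrepancy in directions that the charge does not measure. We do not show that Theorem 4.8, or the dependence on $\xi$ in Theorem 4.7, is optimal.

The lower bound concerns the worst pair. It does not limit the total cost achieved by algorithms that read the similarities, or the expected cost of randomized algorithms. All results are asymptotic, with the colors and tolerance fixed, and we report no experiments.

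## B Proofs: Tree Properties and Operators

*Proof of Lemma 3.2.* Summing over pairs gives the inequality, and putting all weight on a maximizing pair shows that it is tight.

For the second claim, let $A$ be the smallest cluster of $T$ containing that pair, and let $a=|A|$. The smallest cluster $C$ of $T'$ containing $A$ has $|C|\ge\Delta a$. Since $A$ meets at least two children of $C$, some child contains a point $x\in A$ and at most $a/2$ points of $A$. Give weight $1$ to the pairs joining $x$ to the rest of $A$, and weight $0$ to all others.

In any hierarchy, the $i$th smallest cluster size among these pairs is at least $i+1$, and a caterpillar attains all these bounds. So the optimum is $(a-1)(a+2)/2\le a^2$. Finally, $\mathrm{cost}_w(T)\le a(a-1)$ and $\mathrm{cost}_w(T')\ge\Delta a^2/2$. ∎

*Proof of Lemma 3.5.* List the atoms in any order. The prefix sizes rise from $0$ to $|S|$ in steps of at most $2\xi|S|$, so one is within $\xi|S|$ of $|S|/2$. ∎

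*Proof of Lemma 3.7.* Split off the shortest prefix of blocks with mass at least $D/2$. Both parts have mass at least $D/2-1\ge D/3$. By (1) and $v(S)=0$, both have $\|v\|\le\lambda$. Dividing by the mass gives the claim. ∎

## C Proofs: Results

### C.1 The Lower Bound

*Proof of Theorem 4.1.* Let color 1 be a rarest color, so $c_1=1-b$. Let $q_0$ be a common denominator of the $c_\ell$. For an integer $m\ge2$, put
$$q=q_0m,\qquad k=\Big\lceil m\ln\frac{b+\epsilon+1/q}{b}\Big\rceil,\qquad N_m=qm^k .$$

**The tree.** Place $q$ points at each word in $[m]^k$. For $0\le j\le k$, a *level-$j$ cell* consists of all points whose words have a given prefix of length $j$. It has size $a_j=qm^{k-j}$. Let $T$ be any binary hierarchy in which every cell is a cluster. A cell is *clean* if its prefix does not contain the letter 1.

**The colors.** The clean level-$k$ cells contain a fraction
$$\pi=(1-1/m)^k\le\frac b{b+\epsilon+1/q}$$
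of the points. Let $r\ge0$ be the largest integer below $q(c_1-\epsilon)$. In each of these cells, give $r$ points color 1 and give the rest other colors.

This uses at most $c_1N_m$ points of color 1. It uses $\pi N_m(1-r/q)\le\pi N_m(b+\epsilon+1/q)\le bN_m$ points of other colors. The coloring can therefore be completed with proportions exactly $c$.

**An unfair cluster.** Suppose $\Delta(T,T')<m$. Let $\mathcal P_j$ be the partition of $V$ into maximal clusters of $T'$ of size less than $ma_j$. Then $\mathcal P_0=\{V\}$, and $\mathcal P_{j+1}$ refines $\mathcal P_j$. Two points in one level-$j$ cell have $n_{T'}<ma_j$, so they lie in the same part of $\mathcal P_j$. Hence each part of $\mathcal P_j$ is a union of at most $m-1$ level-$j$ cells.

We claim that, for each $j$, some part of $\mathcal P_j$ consists only of clean level-$j$ cells. This holds for $j=0$. Suppose $C\in\mathcal P_j$ consists of $t$ clean cells. It contains $tm$ cells of level $j+1$, exactly $t$ of which are not clean. The partition $\mathcal P_{j+1}$ divides $C$ into at least $tm/(m-1)>t$ parts, so one part contains only clean cells. This proves the claim.

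At $j=k$ we obtain a non-singleton cluster of $T'$ in which color 1 has proportion $r/q<c_1-\epsilon$. Thus every $\epsilon$-fair $T'$ has $\Delta(T,T')\ge m$.

Finally, $\ln N_m=(\kappa+o(1))m\ln m$. So the largest $m$ with $N_m\le n$ is $(1+o(1))\ln n/(\kappa\ln\ln n)$. ∎

### C.2 MakeFair

*Proof of Lemma 4.3.* Let $\psi_1,\dots,\psi_{2\lambda}$ be the affine functions $b\pm(\rho_\ell-c_\ell)$. Both $c_\ell$ and $1-c_\ell$ are at most $b$, so $0\le\psi_i\le2b$ on the simplex. Their average is $b$ and their maximum is $b+\|\rho-c\|$. The first claim follows from the choice of $p$.

Since $\sum_i\psi_i^p\ge b^p$, the function $H$ has bounded second derivatives on the simplex. Hence, for some $M>0$,
$$H(\rho')\le H(\rho)+\langle\nabla H(\rho),\rho'-\rho\rangle+M\|\rho'-\rho\|^2.$$

Let $e_\ell$ be the $\ell$th vertex of the simplex, and set
$$f^0_\ell=\langle\nabla H(\rho),e_\ell-\rho\rangle=\frac{\sum_i\psi_i(\rho)^{p-1}\psi_i(e_\ell)}{\sum_i\psi_i(\rho)^p}-1 .$$
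Chebyshev's sum inequality gives $\sum_i\psi_i^p\ge b\sum_i\psi_i^{p-1}$. So the fraction lies in $[0,2]$, and $|f^0_\ell|\le1$. Also $\langle f^0,\rho'\rangle=\langle\nabla H(\rho),\rho'-\rho\rangle$, which vanishes at $\rho'=\rho$. For $\lambda\ge3$, take $f=f^0$.

For $\lambda=2$, orthogonality to $\rho$ gives $f^0=tf$ for some $t\in[0,1]$, where $f=\pm(\rho_2,-\rho_1)/\max(\rho_1,\rho_2)$. Then $\langle f^0,\rho'\rangle\le\max\{0,\langle f,\rho'\rangle\}$. Moreover,
$$|\langle f,\rho'\rangle|=\frac{|\rho'_1-\rho_1|}{\max(\rho_1,\rho_2)}\ge\|\rho'-\rho\|.\qquad∎$$

*Proof of Lemma 4.4.* Let $P_i=\phi(B_1\cup\dots\cup B_i)$, with $P_0=0$. By (1), $|P_i|\le\lambda^2$, so $\lfloor P_i/\delta\rfloor$ takes $O(1/\delta)$ values. Cut the list of blocks into two consecutive halves, each of mass at most $D/2+1$.

We erase loops in each half $B_{s+1},\dots,B_t$. Start with $i=s$, and let $j\in[i,t]$ be the largest index with $\lfloor P_j/\delta\rfloor=\lfloor P_i/\delta\rfloor$. If $j>i$, make $B_{i+1}\cup\dots\cup B_j$ a grain. If $j=t$, stop. Otherwise put $B_{j+1}$ in the residue and repeat with $i=j+1$.

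No value of $\lfloor P_i/\delta\rfloor$ is used in two rounds of the same half. So there are $O(1/\delta)$ grains and $O(1/\delta)$ residue blocks. Each grain $g$ has $|\phi(g)|\le\delta$, $\|v(g)\|\le2\lambda$ and $\mu(g)\le D/2+1\le D-L$. It is not a free cut, so $\mu(g)<L$. Also $|X|=|\sum_g\phi(g)|=O(1)$. This proves item 1, and shows that $\mu(G)=(1-o(1))D$.

To order the grains, associate with $g$ the vector
$$\Big(\frac DL\Big[\phi(g)+X\frac{\mu(g)}{\mu(G)}\Big],\ \ D^{-\eta}\Big[v(g)-v(G)\frac{\mu(g)}{\mu(G)}\Big]\Big)\in\mathbb R^{1+\lambda}.$$
These vectors sum to zero. They have norm $O(1)$, because $\delta\le L/D$, $\|v(G)\|=\|v(R)\|=O(1/\delta)$, and $L/(\delta D)=D^\eta$. Order them by Lemma 3.6, so that the sum over any run has norm $O(1)$. The first coordinate gives item 2. The other coordinates give
$$\|v(J)\|=O\Big(\frac{\mu(J)}{\delta D}+D^\eta\Big).$$

If $\lambda\ge3$, then $1/(\delta D)=D^{-1/2-\eta}$ and $D^\eta=D^{-1/2-2\eta}K$, which proves item 3. If $\lambda=2$ and $\mu(J)=\Omega(K)$, then (2) and item 2 give the stronger bound $\|v(J)\|\le|\phi(J)|=O(\mu(J)/D)$. ∎

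*Proof of Lemma 4.5.* Steps 1–3 split $S$ into two unions of blocks, so they are admissible. In Step 1 both pieces have mass at least $L$. In Step 2 they have masses $tD+o(D)$ and $(1-t)D+o(D)$. In Step 3 the run has mass in $[K,K+L]$.

Suppose Step 3 is reached. The prefix values of $\phi/X$ along the residue blocks go from $0$ to $1$ and avoid $[\eta,1-\eta]$. So some residue block $B$ has $\phi(B)/X>1-2\eta$. Since $|\phi(B)|\le1$,
$$2K/D<|X|<1/(1-2\eta).\tag{3}$$
In Step 4, the required block therefore exists, and $K/D<\phi(B)\le1$.

**The tree on $B$.** Let $\phi(Q)>K/D$. As $|S|\ge D^2$, we have $s_Q\ge(1-2\eta)K\ge1$. Each $s_Q$-atom has mass, and hence absolute charge, at most $(1-2\eta)\phi(Q)$. Add these atoms one at a time until their total charge first reaches $\eta\phi(Q)$. At that moment it is at most $(1-\eta)\phi(Q)$, so the required split exists. Consequently,
$$\eta K/D\le\phi(Q_i)\le K/D,\qquad\sigma_i=\Theta(K),\qquad\sigma_i\le K.\tag{4}$$

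**The runs.** We have $\sum_i\sigma_i=(1-3\eta)D\phi(B)\le(1-3\eta)D<\mu(G)$. So the grains do not run out, and
$$\sigma_i-L\le\mu(J_i)\le\sigma_i.\tag{5}$$
Every node $Q$ has $\mu(Q)\le1$ and $\phi(Q)\ge\eta K/D$. Hence
$$\mu(\widehat Q)\le1+(1-3\eta)D\phi(Q)\le(1-2\eta)D\phi(Q).\tag{6}$$
Each $\widehat Q_i$ has mass $\Theta(K)$, and $S\setminus\widehat B$ has mass at least $2\eta D$. This gives the mass bounds.

**Admissibility.** The set $\widehat B$ is a union of blocks, so splitting it off is admissible. Now consider two points sent to different children of a node $\widehat Q$. If both are in $Q$, they lie in different $s_Q$-atoms, and (6) gives $n_T>s_Q\ge|\widehat Q|/D$. Otherwise they lie in different blocks of $S$, and $n_T>|S|/D\ge|\widehat Q|/D$. ∎

To prove Lemma 4.6 we use two tests. For a nonempty proper subset $A$ of $S$, put $z(A)=\min\{\mu(A),D-\mu(A)\}$. Call $A$ *steady* if
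$$\|v(A)\|=O(D^{-1/2-\eta}z(A)).$$
The complement of a steady set is steady.

**Lemma C.1.** *A steady set $A$ satisfies the inequality of Lemma 4.6 if either of the following holds:*

- *(a) $\phi(A)\le\tau z(A)/4$;*
- *(b) $\mu(A)\le2K$ and $\phi(A)\le(1+o(1))\,\mu(A)/((1-3\eta)D)$.*

*Proof.* Write $y=\mu(A)$ and $z=z(A)\le y$. Since $D^{-1-2\eta}=o(\tau)$, steadiness gives $M\|v(A)\|^2\le\tau z^2/4$. By Lemma 4.3,
$$H(\rho(A))-H(\rho(S))\le\frac{\max\{0,\phi(A)\}}y+\frac{\tau z}{4y}.$$
We must bound the right side by $\tau\ln(D/y)$.

Under (a), it is at most $\tau z/(2y)$. Since $y(D-y)\ge zD/2$, we have $z/(2y)\le1-y/D\le\ln(D/y)$.

Under (b), it is at most $(1+o(1))/((1-3\eta)D)$, because $\tau=o(1/D)$. This is less than
$$\frac{1-o(1)}{(1-4\eta)D}=\tau\ln\frac D{2K}\le\tau\ln\frac Dy .\qquad∎$$

*Proof of Lemma 4.6.* We check the pieces of each step, using
$$\delta=o(\tau L),\qquad L/D=o(\tau K),\qquad K/D=o(\tau D).\tag{7}$$

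**Step 1.** The free cut $I$ has $z(I)\ge L$ and $|\phi(I)|\le\delta$. If $\lambda=2$, then $\|v(I)\|\le\delta=D^{-1-\eta}L$. If $\lambda\ge3$, then $\|v(I)\|\le2\lambda$ and $L=D^{1/2+2\eta}$. So $I$ is steady. By (7), both pieces pass test (a).

**Step 2.** Let $A=R_1\cup J$, so $z(A)=\Omega(D)$. Since $\mu(J)=t\mu(G)+O(L)$, Lemma 4.4 gives
$$\phi(A)=\phi(R_1)-tX+O(L/D)=O(K/D).$$
If $\lambda=2$, steadiness follows from (2). If $\lambda\ge3$, it follows from $\|v(A)\|\le\mu(R)+\|v(J)\|=O(D^{1/2-\eta})$. By (7), both pieces pass test (a).

**Step 3.** The run $J$ has $K\le\mu(J)\le2K$ and is steady by Lemma 4.4. Since $X<0$, item 2 of that lemma and (3) give
$$-O(L/D)\le\phi(J)\le\frac{(1+o(1))\,\mu(J)}{(1-2\eta)D}.$$
So $J$ passes test (b). Its complement has charge at most $O(L/D)$ and $z\ge K$, so it passes test (a).

**Step 4, small pieces.** By (4) and (5), $\mu(\widehat Q_i)=\Theta(K)$ and $\mu(\widehat Q_i)\le K+1\le2K$. If $\lambda=2$, then $\|v(Q_i)\|\le\phi(Q_i)\le K/D$. If $\lambda\ge3$, then $\|v(Q_i)\|\le1$ and $K=D^{1/2+3\eta}$. Adding the bound for $J_i$ from Lemma 4.4, we get in both cases
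$$\|v(\widehat Q_i)\|=O(D^{-1/2-\eta}\mu(\widehat Q_i)).\tag{8}$$
Since $X>0$, we have $\phi(J_i)\le O(L/D)$. Therefore, by (5),
$$\phi(\widehat Q_i)\le\frac{\sigma_i}{(1-3\eta)D}+O(L/D)\le\frac{(1+o(1))\,\mu(\widehat Q_i)}{(1-3\eta)D}.$$
So $\widehat Q_i$ is steady and passes test (b).

**Step 4, the remaining piece.** By (6), $\mu(\widehat B)\le(1-2\eta)D$. Hence $z(\widehat B)=\Omega(\mu(\widehat B))=\Omega(K)$. Summing (8) shows that $\widehat B$ is steady, and so is its complement.

The union $J_1\cup\dots\cup J_r$ is a single run of mass at most $(1-3\eta)D\phi(B)$. By Lemma 4.4, (3) and $\mu(G)=(1-o(1))D$,
$$\phi(\widehat B)\ge\phi(B)\Big(1-\frac{(1-3\eta)D}{(1-2\eta)\mu(G)}\Big)-O(L/D)\ge-O(L/D).$$
Thus $S\setminus\widehat B$ has charge at most $O(L/D)$. By (7), it passes test (a). ∎

*Proof of Theorem 4.2.* Let $D\ge6$ be the least integer for which $\tau\ln n\le(1-2\eta)\kappa_0$. Then
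$$D=\frac{1+o(1)}{(1-2\eta)(1-4\eta)(\theta-3\eta)}\cdot\frac{\ln n}{\kappa_0\ln\ln n}.$$
This meets the stated bound once $\eta$ is small enough in terms of $\zeta$.

All splits are admissible, so $\Delta(T,T')\le D$. Every part produced by Halve has at least $2D/3\ge2$ points, and every piece produced by Refine has at least $|S|/D\ge D$ points. Leaves therefore occur only as children of bottom clusters, which have size at most $2D$.

Follow the recursive calls from $V$ to a bottom cluster $C$. Let $A$ be the first set in this sequence with fewer than $D^2$ points. Lemma 4.6 telescopes to $H(\rho(A))\le H(\rho(V))+\tau\ln n$. With Lemma 4.3, this gives
$$\ln(b+\|\rho(A)-c\|)\le\ln(b+\epsilon_0)+\eta\kappa_0+(1-2\eta)\kappa_0=\ln(b+\epsilon)-\eta\kappa_0 .$$
So $\|\rho(A)-c\|$ is below $\epsilon$ by a positive constant.

Between $A$ and $C$ there are $O(\log D)$ applications of Halve. By Lemma 3.7, together they move the proportions by $O(\log D/D)=o(1)$. Hence $\|\rho(C)-c\|\le\epsilon$ for large $n$. The running time is shown in Appendix D. ∎

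### C.3 Balance and Random Colors

*Proof of Theorem 4.7.* Take $T'$ from Theorem 4.2, and build $T''$ from the root down. If the current set $S$ has fewer than $D/\xi$ points, make it a bottom cluster. Pairs in $S$ then have $n_{T''}<D/\xi\le(D/(2\xi))\,n_T$.

Otherwise apply Lemma 3.5 to $S$, with atoms taken in $T'$. A pair divided by this split has $D\,n_T\ge n_{T'}>2\xi|S|$, so again $n_{T''}\le(D/(2\xi))\,n_T$.

The atom threshold $2\xi|S|$ is at least $2D$, so no bottom cluster of $T'$ is divided by these splits. Every set in the recursion is thus a union of such clusters. It therefore has at least two points and satisfies the color constraints. ∎

*Proof of Theorem 4.8.* Let $n_0=\lceil\ln^2n\rceil$ and $\epsilon_1=(\epsilon_0+\epsilon)/2$. Apply Lemma 3.5 recursively, with $\xi=1/6$, to every set with more than $n_0$ points. Pairs divided in this phase grow by a factor of at most $3$.

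The resulting parts have between $n_0/3$ and $n_0$ points, and they do not depend on the colors. By Hoeffding's inequality and a union bound, every part $S$ has $\|\rho(S)-c\|\le\epsilon_1$, except with probability at most
$$2\lambda n\exp\big(-2(\epsilon_1-\epsilon_0)^2n_0/3\big),$$
which is less than $1/n$ for large $n$.

On this event, apply Theorem 4.2 to the restriction of $T$ to each part, with $n_0$ and $\epsilon_1$ in place of $n$ and $\epsilon_0$. Restriction does not increase any $n_T(x,y)$, so the operation cost is $O(\log n_0/\log\log n_0)$. The clusters above the parts are unions of fair clusters, so the whole hierarchy is $\epsilon$-fair. ∎

## D Runtime

We count arithmetic operations. Keep each set in the leaf order of $T$. Its $s$-atoms are then intervals, and consecutive points lie in the same atom exactly when $n_T\le s$. Atoms can thus be found in one scan using lowest-common-ancestor queries.

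A call on $S$ has $O(D)$ blocks and grains, so the Steinitz orderings and the search for a free cut take $\mathrm{poly}(D)$ time. The tree in Step 4 has depth $O(\log D)$, because charges fall by a factor of at least $1/(1-\eta)$ at each split. One call therefore takes $|S|\,\mathrm{polylog}(n)$ time.

By Lemmas 3.7 and 4.5, each recursive call is on a set of size at most $(1-1/D)|S|$. The recursion has depth $O(D\log n)$, and calls at the same depth are on disjoint sets. The total time is $n\,\mathrm{polylog}(n)$.
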